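\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\Log}{Log}

\title{Learning from Arbitrary Survey Samples:\\
Horvitz-Thompson Rate Bounds Free of the Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cl\'emen\c{c}on, Bertail and Papa proved that minimizers of the Horvitz-Thompson (HT) risk over a class of VC dimension $V$ learn at the rate $(\kappa_NV(\log N)/n)^{1/2}$ from a rejective sample of $n$ units out of $N$, where $\kappa_N=(n/N)/\min_i\pi_i$. Their analysis reaches other plans through negative association or through closeness to a rejective plan in total variation. We give a bound that holds for every sampling plan and does not deteriorate as $N$ grows. Any plan can be generated by a martingale of inclusion probabilities. If the squared $\ell_1$ lengths of its HT-weighted steps have expected sum $q$, the sampling contributes $O((Vq\log(1/Vq))^{1/2})$ to the excess risk. For procedures that update at most $r$ units at a time, with correlations of either sign, the logarithm disappears: the excess risk is $O((r\kappa_N(V+\log(1/\delta))/n)^{1/2})$ with probability $1-\delta$. This covers balanced sampling by the fast cube method, and the same bound holds for rejective sampling with $r=4$. Explicit populations show that both rates are attained. The proof replaces symmetrization by a sparse weighted graph that records the dependence created during the draw.
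\end{abstract}

\section{Introduction}

Training data are often selected from a large population by a survey scheme, with unequal inclusion probabilities $\pi_i$ and dependent selections. It is then natural to minimize the Horvitz-Thompson estimate of the risk \cite{HT52}. Cl\'emen\c{c}on, Bertail and Papa \cite{CBP16} showed that, for a rejective sample of size $n$ in a population of size $N$ and a class of VC dimension $V$, the resulting excess risk is of order at most $(\kappa_NV(\log N)/n)^{1/2}$, where $\kappa_N=(n/N)/\min_i\pi_i$ (Proposition 1 therein). For a general plan, their Theorem 2 adds a multiple of $N/n$ times the total variation distance to a rejective plan. These bounds become void when $N$ is very large compared with $n$. They also leave out positively correlated plans that are far from rejective, which arise in balanced sampling \cite{DT04}.

The theory has since progressed in several directions. For a single HT total, refined tail bounds under rejective sampling are given in \cite{BC19}, and martingale representations yield variance and tail bounds in \cite{Cha14}, \cite{PP14}, \cite{Ban19} and \cite{CG20}. Functional limit theorems for distribution functions are proved in \cite{BLR17}. General classes are studied in \cite{HW21}, whose maximal inequality needs an additional assumption on the design, see \cite{Pop26} and \cite{Cor26}. The inequality of Popov \cite{Pop26} covers negatively associated and other subgaussian plans without a logarithm. Its constant is of order $1/\min_i\pi_i$, which here gives $\kappa_N\sqrt{VN}/n$, the right order only when $n$ is comparable to $N$. The maximal inequality of \cite{SLLZ26} also assumes inclusion probabilities bounded away from zero. Outside survey theory, VC bounds are available under Dobrushin's condition, see \cite{DDDJ19} and \cite{Dob26}. For martingales, however, finite VC dimension is known to be insufficient. Uniform deviations are then governed by the Littlestone dimension, which can be of order $V\log N$ (\cite{RST15}, \cite{ABD21}), unless conditional densities are assumed bounded \cite{HRS21}.

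This article shows that the obstruction vanishes for the martingales that generate survey samples, because their values are \emph{nonnegative} measures. We obtain a VC inequality for every sampling plan, in terms of a single intrinsic coefficient, with no dependence on $N$ and no reference plan. For rejective sampling, and for all procedures that update a bounded number of units at a time, we obtain the rate $(\kappa_NV/n)^{1/2}$ at every sampling fraction. Representing a plan by a martingale is an idea of Deville and Till\'e \cite{DT98}, and combining it with a union bound would give our results with a factor $\log N$. The new ingredient is Lemma \ref{lem:key}, which bounds the HT mass of all the small sets of a class at once.

Section \ref{sec:back} sets out the framework and Section \ref{sec:main} states the rate bounds. Section \ref{sec:ex} presents examples on which they are attained. The proofs of the upper bounds are in the Appendix.

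\section{Background and Preliminaries}\label{sec:back}

We write $\#A$ for the cardinality of a set $A$, $\triangle$ for the symmetric difference, and $\Log x=\max(1,\log x)$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\subsection{Binary Classification}

The population $\I=\{1,\ldots,N\}$ carries data $\mathcal{D}_N=((X_i,Y_i))_{i\le N}$, independent copies of a pair $(X,Y)$ in $\mathcal{X}\times\{-1,+1\}$. A classifier $g$ has risk $L(g)=\PP\{g(X)\ne Y\}$ and population risk $\widehat L_N(g)=N^{-1}\sum_i\mathbb{I}\{g(X_i)\ne Y_i\}$. The class $\G$ has VC dimension at most $V\ge1$, and is countable to avoid measurability questions. It is classical (see \cite{BBL05}) that, with probability at least $1-\delta$,
\begin{equation}\label{eq:iid}
\sup_{g\in\G}|\widehat L_N(g)-L(g)|\le C\sqrt{(V+\log(1/\delta))/N}.
\end{equation}

\subsection{Sampling Schemes and Splitting Procedures}

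A sampling plan $R_N$ is the conditional law, given $\mathcal{D}_N$, of a sample $S\subset\I$, or equivalently of the vector $\beps$ of indicators $\epsilon_i=\mathbb{I}\{i\in S\}$. Its inclusion probabilities $\bpi=(\pi_1,\ldots,\pi_N)$ are positive and $n=\sum_i\pi_i$. Set
\[
w_i=\frac1{N\pi_i},\qquad \kappa_N=n\max_iw_i,\qquad \sigma_N^2=\sum_{i=1}^Nw_i^2\pi_i(1-\pi_i)\le\frac{\kappa_N}n.
\]
The HT risk is $\bar L(g)=\sum_iw_i\epsilon_i\mathbb{I}\{g(X_i)\ne Y_i\}$, and $\bar g_N$ is any of its minimizers over $\G$. With $\Delta_N=\sup_{g\in\G}|\bar L(g)-\widehat L_N(g)|$, we have $\widehat L_N(\bar g_N)-\min_{\G}\widehat L_N\le2\min(\Delta_N,1)$, and therefore
\begin{equation}\label{eq:dec}
L(\bar g_N)-\inf_{g\in\G}L(g)\le2\min(\Delta_N,1)+2\sup_{g\in\G}|\widehat L_N(g)-L(g)|.
\end{equation}
All our bounds on $\Delta_N$ hold for each fixed $\mathcal{D}_N$, so the plan may depend on the data in any way. In statements about $L$, the hypotheses are understood to hold almost surely, with deterministic parameters.

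\medskip\noindent{\bf Splitting procedures.} Following \cite{DT98}, we view a draw as a sequence of unbiased updates of $\bpi$.

\begin{definition}
A splitting procedure for $R_N$ is a martingale $(\bpi(t))_{0\le t\le T}$ in $[0,1]^N$, defined on a finite probability space with filtration $(\mathcal{F}_t)$, such that $\bpi(0)=\bpi$ and $\bpi(T)=\beps$ has law $R_N$. It is $r$-local if each increment $\bpi(t)-\bpi(t-1)$ vanishes outside an $\mathcal{F}_{t-1}$-measurable set of at most $r$ units. A plan is $r$-local if it has an $r$-local procedure.
\end{definition}

Every plan has a splitting procedure. For instance, number the units so that $\pi_1\le\dots\le\pi_N$ and take $\bpi(t)=\E[\beps\mid\epsilon_1,\ldots,\epsilon_t]$. We call this the \emph{sequential procedure}.

Poisson sampling is $1$-local. The pivotal method \cite{DT98} is $2$-local, however the competing pairs are chosen. The cube method \cite{DT04} balances the sample on $p$ auxiliary variables. Its fast implementation \cite{CT06} updates $p+1$ undecided units at a time and ends with an unbiased rounding of at most $p$ units. It is thus $(p+1)$-local, for any auxiliary variables and any order of the units, and so is its spatial version \cite{GT13}.

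\medskip\noindent{\bf Rejective sampling.} A rejective plan is a Poisson plan conditioned on the sample size. A plan is \emph{conditionally negatively associated} (CNA) if the $\epsilon_i$'s are negatively associated and remain so given the values of any of them. Rejective plans are CNA, since they are negatively associated (\cite{CBP16}, Theorem 1) and stable under such conditioning. Rao-Sampford and Pareto plans are CNA as well \cite{BJ12}.

\section{Main Results}\label{sec:main}

We begin with the plans for which the rate of i.i.d.\ learning is recovered, and then drop all assumptions on the plan.

\subsection{HT Risk Minimization under Local and Rejective Schemes}

\begin{theorem}\label{thm:local}
Suppose that $R_N$ is $r$-local, or that it is CNA of fixed size, in which case set $r=4$. Let $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] With probability at least $1-\delta$,
\[
\Delta_N\le C\sigma_N\sqrt{r\Big(V+\log\frac1\delta\Big)}+C\,\frac{r\kappa_N}n\Big(V\Log\frac n{r\kappa_NV}+\log\frac1\delta\Big).
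\]
\item[(ii)] With probability at least $1-\delta$,
\[
L(\bar g_N)-\inf_{g\in\G}L(g)\le C\sqrt{\frac{r\kappa_N(V+\log(1/\delta))}n}.
\]
\end{itemize}
\end{theorem}

In the rejective case, and up to the value of $C$, assertion (i) improves both terms of Proposition 1 in \cite{CBP16}. The leading term loses its factor $\log N$, and $\kappa_N/n$ is replaced there by the average $\sigma_N^2$. In the local case no sign condition is imposed on correlations, and the units to be updated may be chosen adaptively with full knowledge of $\G$ and of the labels.

\begin{remark}{\sc (Balanced sampling)}
Under the fast cube method with $p$ balancing variables, the expected excess risk is at most $C\sqrt{(p+1)\kappa_NV/n}$. Nothing is assumed about these variables or about the sampling fraction.
\end{remark}

\subsection{Extension to Arbitrary Sampling Schemes}

For a general plan, dependence is measured by how much HT weight has to be moved during the draw.

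\begin{definition}
The length of step $t$ of a splitting procedure is $\ell_t=\sum_iw_i|\pi_i(t)-\pi_i(t-1)|$. The energy $\mathcal{E}(R_N)$ of a plan is the infimum of $\E\sum_t\ell_t^2$ over its splitting procedures.
\end{definition}

Any procedure gives an upper bound on the energy, whether or not it is the one used to draw the sample.

\begin{proposition}\label{prop:energy}
If $R_N$ is $r$-local, then $\mathcal{E}(R_N)\le r\sigma_N^2$. If $\pi_1\le\dots\le\pi_N$ and
\begin{equation}\label{eq:infl}
\sum_{j\ge t}\big|\E[\epsilon_j\mid\epsilon_1,\ldots,\epsilon_{t-1},\epsilon_t=1]-\E[\epsilon_j\mid\epsilon_1,\ldots,\epsilon_{t-1},\epsilon_t=0]\big|\le\alpha
\end{equation}
whenever both conditionings are possible, then $\mathcal{E}(R_N)\le\alpha^2\sigma_N^2$. CNA plans of fixed size satisfy \eqref{eq:infl} with $\alpha=2$.
\end{proposition}

\begin{theorem}\label{thm:general}
Let $R_N$ be any sampling plan and let $q>0$.
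\begin{itemize}
\item[(i)] If $\mathcal{E}(R_N)\le q$, then $\E\Delta_N\le C\sqrt{Vq\Log(1/(Vq))}$, and
\[
\E\Big[L(\bar g_N)-\inf_{g\in\G}L(g)\Big]\le C\sqrt{Vq\Log\frac1{Vq}}+C\sqrt{\frac VN}.
\]
\item[(ii)] Consider a splitting procedure with $\ell_t\le b$ for all $t$, and let $W=\sum_t\E[\ell_t^2\mid\mathcal{F}_{t-1}]$. For $\delta\in(0,1)$ and $K=V\Log(1/(Vq))+\log(1/\delta)$,
\[
\PP\big\{\Delta_N>C(\sqrt{qK}+bK),\ W\le q\big\}\le\delta.
\]
\end{itemize}
\end{theorem}

Thus $\Delta_N\to0$ in mean along any sequence of plans with $V\mathcal{E}(R_N)\to0$, however fast the population grows.

\begin{remark}{\sc (Scope)}
The proof of the bounds on $\Delta_N$ in Theorem \ref{thm:general} uses only that $(w_i\pi_i(t))_{i\le N}$ is a martingale of nonnegative measures started from a probability measure. Both theorems also extend to $[0,1]$-valued losses $f$ whose level sets $\{f>t\}$ form a class of VC dimension at most $V$, since $f=\int_0^1\mathbb{I}\{f>t\}dt$.
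\end{remark}

Comparison with a reference plan, as in \cite{CBP16}, can be sharpened as well.

\begin{corollary}\label{cor}
Let $R_N$ be as in Theorem \ref{thm:local}, and let $\bar g_N^*$ minimize the HT risk of a sample $S^*$ drawn from any plan $R_N^*$. For every coupling of $S$ and $S^*$,
\[
\E\Big[L(\bar g^*_N)-\inf_{g\in\G}L(g)\Big]\le C\sqrt{\frac{r\kappa_NV}n}+\frac{4\kappa_N}n\,\E\,\#(S\triangle S^*).
\]
If the two plans have the same $\pi_i$'s, the left side is also at most $C\sqrt{r\kappa_N(V+\mathrm{KL}(R_N^*\|R_N))/n}$, where $\mathrm{KL}$ is the Kullback-Leibler divergence.
\end{corollary}

For a maximal coupling, the last term of the display is at most $4\kappa_N(N/n)d_{TV}(R_N,R_N^*)$, as in Theorem 2 of \cite{CBP16}. When both plans have size $n$ it is at most $8\kappa_Nd_{TV}(R_N,R_N^*)$, so the factor $N/n$ is removed.

\section{Illustrative Examples}\label{sec:ex}

We now show that the logarithm in Theorem \ref{thm:general} and the factor $r$ in Theorem \ref{thm:local} are both needed. The examples are fixed populations. They bound from below the excess population risk $\Gamma_N=\widehat L_N(\bar g_N)-\min_\G\widehat L_N$, and hence also $2\Delta_N$.

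\begin{proposition}\label{prop:lower}
Let $N=2n$ and $V\ge1$. In each case below there are a population, a class of VC dimension at most $V$ and a plan of fixed size $n$ with $\pi_i=1/2$ for all $i$, with the stated properties.
\begin{itemize}
\item[(i)] For $4/n\le q\le1/(16V)$: $\mathcal{E}(R_N)\le q$ and $\E\Gamma_N\ge c\sqrt{Vq\Log(1/(Vq))}$.
\item[(ii)] For $r$ even, dividing $N$, with $2rV\le n$: the plan is $r$-local and $\E\Gamma_N\ge c\sqrt{rV/n}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We adapt the binary tree argument of online learning, as used in \cite{RST15} and \cite{ABD21}. Let $d=\lfloor\frac14\log_2(1/(Vq))\rfloor\ge1$ and $m=\lfloor n\sqrt{q/(8Vd)}\rfloor$. We have $m\ge1$ because $n^2q\ge16/q\ge8Vd$. Take $V$ copies of the tree whose nodes are the binary words of length less than $d$. At each node put $2m$ positive and $4m$ negative units. This uses at most $6mV2^d\le6n(Vq)^{1/4}/\sqrt8\le N$ units. The others are negative and sit at one extra point.

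A classifier chooses a word $\omega\in\{0,1\}^d$ in each tree. It predicts $+1$ at the nodes $\omega_1\cdots\omega_{l-1}$ such that $\omega_l=1$, and $-1$ everywhere else. If two nodes of a tree can both receive $+1$, then $+1$ at the deeper one forces $+1$ at the other. So the VC dimension is at most $V$.

To draw the sample, descend each tree by tossing $d$ fair coins. When the coin shows $1$, the inclusion probabilities at the current node become $1$ for positive units and $1/4$ for negative units. When it shows $0$, they become $0$ and $3/4$. Then draw independent simple random samples within the groups of identical units, at the current rates. The sample size is $n$. The $Vd$ coin steps have length $2m/n$. In the last stage, reveal the indicators one at a time. Each step then has length at most $(2/n)|\epsilon_i-\E[\epsilon_i\mid\text{past}]|$, so this stage has energy at most $N/n^2=2/n$. Hence $\mathcal{E}(R_N)\le4Vdm^2/n^2+2/n\le q$.

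In the sample, positive units are a strict majority at the nodes where a coin showed $1$ and a strict minority at all other nodes. So $\bar g_N$ is the classifier given by the coins. Each of its positive nodes costs $2m/N$ relative to the constant classifier $-1$. Therefore $\E\Gamma_N=Vdm/(2n)\ge c\sqrt{Vdq}$.

(ii) Let $m=\lfloor n/(rV)\rfloor\ge2$ and $l=\lceil\sqrt m/2\rceil<m$. Divide the population into blocks of $r$ units, each made of two halves. At each of $V$ points, put $m$ blocks with one positive and one negative half, and $l$ negative blocks. The other blocks sit at an extra point. The class consists of all labelings of the $V$ points, with value $-1$ at the extra point. In each block, select one half by a fair coin. This plan is $r$-local. At a given point, $\bar g_N$ predicts $+1$ whenever a sum of $m$ fair signs exceeds $l$. This has probability at least $c$, by the central limit theorem and because $l<m$. Each such point costs $rl/N$, so $\E\Gamma_N\ge cVrl/N\ge c\sqrt{rV/n}$.
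\end{proof}

The plan in (ii) is an output of the fast cube method with $r-1$ balancing variables. It suffices to choose them so that, in each block, the only balanced direction is the difference of the indicators of the two halves.

\section{Conclusion}

HT risk minimization over a VC class needs neither negative dependence nor closeness to a rejective plan. It is enough that the sample can be produced by unbiased updates of small total energy, and the size of the population is then irrelevant. The worst-case sampling error is determined up to a universal constant, both for a given energy and for a given number of units updated per step. We have not optimized the constants, and our lower bounds concern the HT minimizer only. Whether the factor $p+1$ for the cube method can be reduced by ordering the units at random is left open.

\section*{Appendix}

The data are fixed throughout. The sets $\{i:g(X_i)\ne Y_i\}$, $g\in\G$, form a family $\mathcal{A}$ of VC dimension at most $V$. Let $U$ be the uniform distribution on $\I$, let $\mu(A)=\sum_{i\in A}w_i\epsilon_i$, and let $Z(A)=\mu(A)-U(A)$. Then $\Delta_N=\max_{A\in\mathcal{A}}|Z(A)|$.

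\subsection*{Proof of Proposition \ref{prop:energy}}

For an $r$-local procedure, $\ell_t^2\le r\sum_iw_i^2(\pi_i(t)-\pi_i(t-1))^2$ by the Cauchy-Schwarz inequality. The first claim follows from the orthogonality of martingale increments.

For the sequential procedure, step $t$ is zero if $\epsilon_t$ is determined by the past. Otherwise it equals $(\epsilon_t-\pi_t(t-1))d$, where $d_j=0$ for $j<t$ and $d_j$ is the difference in \eqref{eq:infl} for $j\ge t$. As the weights are nonincreasing,
\begin{equation}\label{eq:dir}
\sum_jw_j|d_j|\le\alpha w_t,\qquad d_t=1.
\end{equation}
Hence $\E\ell_t^2\le\alpha^2w_t^2\pi_t(1-\pi_t)$. For a CNA plan of fixed size, $d_j\le0$ for $j>t$ and $\sum_jd_j=0$, so $\sum_j|d_j|=2$. \qed

\subsection*{Reduction to fair coin tosses}

A \emph{fair walk} is a process $x(s)=x(s-1)+\xi_sz(s)$ in $[0,1]^N$, where the $\xi_s$ are independent fair signs and $z(s)$ is predictable and vanishes after an almost surely finite time. Set
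\[
Q=\sum_s\Big(\sum_iw_i|z_i(s)|\Big)^2.
\]
For predictable reals $\gamma_s$ that eventually vanish, the inequality $\cosh y\le e^{y^2/2}$ and Fatou's lemma give, for all $\lambda\in\mathbb{R}$,
\begin{equation}\label{eq:exp}
\E\exp\Big(\lambda\sum_s\xi_s\gamma_s-\frac{\lambda^2}2\sum_s\gamma_s^2\Big)\le1.
\end{equation}
Consequently, for $y,u>0$,
\begin{equation}\label{eq:azuma}
\PP\Big\{\sum_s\xi_s\gamma_s>\sqrt{2yu},\ \sum_s\gamma_s^2\le y\Big\}\le e^{-u}.
\end{equation}

\begin{lemma}\label{lem:walk}
Every splitting procedure can be embedded in a fair walk from $\bpi$ to $\beps$ with $\E Q\le2\E\sum_t\ell_t^2$. Each $z(s)$ is a multiple of the difference between two possible outcomes of one step, given the same past. If $\ell_t\le b$ for all $t$, then $\PP\{Q>4W+4b^2u\}\le e^{-u}$ for all $u>0$.
\end{lemma}

\begin{proof}
Fix an atom of $\mathcal{F}_{t-1}$. Let the atoms of $\mathcal{F}_t$ inside it have conditional probabilities $\lambda_a$, values $y_a$ of $\bpi(t)$, and step lengths $\ell^{(a)}$. While two of the $\lambda_a$'s are positive, choose two such indices $a,a'$ and transfer $\theta=\min(\lambda_a,\lambda_{a'})$ from one to the other, in the direction given by a fair sign. The position of the walk is $\sum_a\lambda_ay_a$. Each move sets a coordinate of $\lambda$ to zero with probability at least $1/2$, so the process stops. Since $\lambda$ is a bounded martingale, it stops at each atom with the correct probability.

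The contribution of a move to $Q$ is at most $2\theta^2((\ell^{(a)})^2+(\ell^{(a')})^2)$. This is twice the expected increase of $\sum_a\lambda_a^2(\ell^{(a)})^2$. So, from any state $\lambda$, the expected remaining contribution of step $t$ is at most $2\sum_a\lambda_a(\ell^{(a)})^2$. This proves the bound on $\E Q$.

Let $Q_t$ be the total contribution of step $t$, and write $\E'$ for expectation given everything before that step. If $\ell_t\le b$, the expected remaining contribution never exceeds $2b^2$. We use Khasminskii's argument: expanding $Q_t^m$ over ordered times and conditioning successively gives $\E'Q_t^m\le m!(2b^2)^{m-1}\E'Q_t$ for $m\ge1$. Hence
\[
\E'e^{Q_t/(4b^2)}\le1+\E'Q_t/(2b^2)\le\exp(\E'\ell_t^2/b^2).
\]
It follows that $\E\exp((Q-4W)/(4b^2))\le1$, and Markov's inequality concludes.
\end{proof}

\subsection*{A maximal inequality for small sets}

For a family $\mathcal{B}$ of subsets of $\I$ and an integer $k\ge1$, let
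\[
\rho_k(\mathcal{B})=\Big[U^{\otimes k}\Big(\bigcup_{B\in\mathcal{B}}B^k\Big)\Big]^{1/k}.
\]
Thus $\rho_k(\mathcal{B})^k$ is the probability that $k$ independent uniform units lie in a common member of $\mathcal{B}$. In particular $U(B)\le\rho_k(\mathcal{B})$ for $B\in\mathcal{B}$.

\begin{lemma}\label{lem:key}
For every fair walk from $\bpi$ to $\beps$, every family $\mathcal{B}$, and all $k\ge1$ and $y>0$,
\[
\E\max_{B\in\mathcal{B}}\mu(B)\le4\sqrt{k\,\E Q}+\rho_k(\mathcal{B}),\qquad
\PP\Big\{\max_{B\in\mathcal{B}}\mu(B)>7\sqrt{ky}+e\rho_k(\mathcal{B}),\ Q\le y\Big\}\le2e^{-k}.
\]
\end{lemma}

\begin{proof}
We link units that move together. Unlinked units will be sampled as if they were independent, and the links will be sparse outside a set of small mass.

In this proof $\mu_i=w_ix_i$ is the current mass of unit $i$. It starts at $1/N$ and ends at $w_i\epsilon_i$. A move reads $\mu_i'=\mu_i+\xi h_i$ with $h_i=w_iz_i$. Both signs keep the masses nonnegative, so $a_i=h_i/\mu_i$ lies in $[-1,1]$ (with $0/0=0$). For all $i,j$, including $i=j$, define link strengths $c_{ij}=c_{ji}\in[0,1]$. They start at $0$ and are updated at each move by
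\[
1-c_{ij}'=\frac{1-c_{ij}}{1+|a_ia_j|}.
\]
This update does not depend on $\xi$.

\smallskip\noindent\emph{Step 1: unlinked tuples.} For $\mathbf{i}=(i_1,\ldots,i_k)\in\I^k$, set
\[
M_{\mathbf{i}}=\prod_{l=1}^k\mu_{i_l}\prod_{l<m}(1-c_{i_li_m}).
\]
Averaging over $\xi$ gives
\[
\E_\xi\prod_{l=1}^k(1+\xi a_{i_l})=\sum_{\substack{J\subset\{1,\ldots,k\}\\ \#J\text{ even}}}\ \prod_{l\in J}a_{i_l}\le\prod_{l<m}(1+|a_{i_l}a_{i_m}|).
\]
Indeed, pairing the consecutive elements of $J$ assigns to each $J$ a different term in the expansion of the right side. So $M_{\mathbf{i}}$ is a nonnegative supermartingale. Let $M$ be the sum of the final values of $M_{\mathbf{i}}$ over $\mathbf{i}\in\bigcup_{B\in\mathcal{B}}B^k$. Then
\begin{equation}\label{eq:M}
\E M\le\rho_k(\mathcal{B})^k.
\end{equation}

\smallskip\noindent\emph{Step 2: the links are sparse.} Fix $D>0$ and define the potential
\[
\Psi=\min_{E\subset\I}\Big\{\sum_{i,j\notin E}c_{ij}\mu_i\mu_j+D\mu(E)\Big\},
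\]
which starts at $0$. Let $E$ be a minimizer. Adding a unit $i$ to $E$ raises the second term by $D\mu_i$ and lowers the first by at least $\mu_i\sum_{j\notin E}c_{ij}\mu_j$. Therefore
\begin{equation}\label{eq:deg}
\sum_{j\notin E}c_{ij}\mu_j\le D\qquad\text{for all }i\notin E\text{ with }\mu_i>0.
\end{equation}
The update rule gives
\[
c'_{ij}(\mu_i\mu_j+|h_ih_j|)=c_{ij}\mu_i\mu_j+|h_ih_j|\qquad\text{and}\qquad0\le c'_{ij}-c_{ij}\le|a_ia_j|.
\]
Since $|a_ia_j|\,|h_i\mu_j+\mu_ih_j|\le2|h_ih_j|$, we get
\[
c'_{ij}\mu'_i\mu'_j\le c_{ij}\mu_i\mu_j+3|h_ih_j|+\xi c_{ij}(h_i\mu_j+\mu_ih_j).
\]
Using the same set $E$ after the move yields $\Psi'\le\Psi+3\|h\|_1^2+\xi\gamma$, where
\[
\gamma=2\sum_{i\notin E}h_i\sum_{j\notin E}c_{ij}\mu_j+D\sum_{i\in E}h_i.
\]
This coefficient is predictable. By \eqref{eq:deg}, and because $h_i=0$ when $\mu_i=0$, it satisfies $|\gamma|\le2D\|h\|_1$. At the end of the walk, therefore,
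\begin{equation}\label{eq:Psi}
\Psi\le3Q+\sum_s\xi_s\gamma_s,\qquad\sum_s\gamma_s^2\le4D^2Q.
\end{equation}

\smallskip\noindent\emph{Step 3: a heavy set contains many unlinked tuples.} This is the greedy count of independent sets in a graph of bounded degree. Take the final values of $\mu$, $c$ and $E$, and let $B\in\mathcal{B}$. If $i_1,\ldots,i_m\in B\setminus E$ have positive mass and $m<k$, then \eqref{eq:deg} gives
\[
\sum_{j\in B\setminus E}\mu_j\prod_{l\le m}(1-c_{i_lj})\ge\sum_{j\in B\setminus E}\mu_j\Big(1-\sum_{l\le m}c_{i_lj}\Big)\ge\mu(B\setminus E)-kD.
\]
Summing over $i_k,\ldots,i_1$ in turn, we obtain $M\ge(\mu(B\setminus E)-kD)_+^k$. As $\mu(E)\le\Psi/D$,
\[
\max_{B\in\mathcal{B}}\mu(B)\le\Psi/D+kD+M^{1/k}.
\]

For the first claim we may assume $\E Q<\infty$. The martingale in \eqref{eq:Psi} is then bounded in $L^2$, so $\E\Psi\le3\E Q$. By \eqref{eq:M} and Jensen's inequality, $\E M^{1/k}\le\rho_k(\mathcal{B})$. It remains to optimize over $D$.

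For the second claim take $D=\sqrt{y/k}$. By \eqref{eq:azuma} and \eqref{eq:Psi}, the event $\{\Psi>(3+\sqrt8)y,\ Q\le y\}$ has probability at most $e^{-k}$. By \eqref{eq:M}, so does $\{M^{1/k}>e\rho_k(\mathcal{B})\}$. Finally, $(3+\sqrt8)y/D+kD\le7\sqrt{ky}$.
\end{proof}

\subsection*{Approximation of a VC class}

We use two classical facts about a family of VC dimension at most $d$. By Sauer's lemma, it has at most $(em/d)^d$ traces on a set of at most $m$ points, for $m\ge d$. By the $\varepsilon$-net theorem (\cite{HW87}, \cite{BEHW89}), for every probability $\nu$ and $\varepsilon\in(0,1)$, some set of at most $Cd\varepsilon^{-1}\log(2/\varepsilon)$ points meets all its members of $\nu$-measure greater than $\varepsilon$. The last part of the next proof is a variant of the double sampling argument of Vapnik and Chervonenkis.

\begin{lemma}\label{lem:net}
Let $\nu\ge U/2$ be a probability on $\I$ and let $j\ge1$ be an integer. There is a map $\phi_j:\mathcal{A}\to\mathcal{A}$ with at most $e^{CVj}$ values such that every member of $\mathcal{B}_j=\{A\triangle\phi_j(A):A\in\mathcal{A}\}$ has $\nu$-measure at most $2^{-j}$, and $\rho_k(\mathcal{B}_j)\le C2^{-j/2}$ for all $k\ge4V$.
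\end{lemma}

\begin{proof}
By Sauer's lemma, the symmetric differences of members of $\mathcal{A}$ have VC dimension at most $CV$. Let $F$ be a $2^{-j}$-net for them with $\#F\le CVj2^j$. Let $\phi_j(A)$ be a fixed representative of the members of $\mathcal{A}$ whose trace on $F$ is $A\cap F$. The first two claims follow.

Let $p=\nu^{\otimes k}(\bigcup_{B\in\mathcal{B}_j}B^k)$, and draw $m=k2^j$ independent points from $\nu$. Call a $k$-subset $J$ of $\{1,\ldots,m\}$ \emph{captured} if some $B\in\mathcal{B}_j$ contains the points indexed by $J$ and contains at most $3k$ of the $m$ points, counted with multiplicity.

With probability $p$, the points indexed by $J$ lie in some $B$, which we choose as a function of these points. The expected number of other points in $B$ is at most $k$. By Markov's inequality, $J$ is captured with probability at least $p/2$.

On the other hand, the trace of $A\triangle\phi_j(A)$ on the $m$ points is determined by the trace of $A$ on these points and on $F$. So at most $2^{3k}(e(m+\#F)/V)^V$ sets $J$ are captured. Since $\binom mk\ge2^{jk}$ and $m+\#F\le Ck4^j$,
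\[
p^{1/k}\le16\cdot2^{-j}\,(C4^jk/V)^{V/k}\le C2^{-j/2},
\]
where we used $V/k\le1/4$. Finally, $\rho_k(\mathcal{B}_j)\le2p^{1/k}$.
\end{proof}

Since $U(B)\le2^{1-j}$ for $B\in\mathcal{B}_j$, we have for every $j$
\begin{equation}\label{eq:split}
\Delta_N\le\max_{A\in\mathcal{A}}|Z(\phi_j(A))|+\max_{B\in\mathcal{B}_j}\mu(B)+2^{1-j}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:local}}

Set $b=r\kappa_N/n$, $v(B)=r\sum_{i\in B}w_i^2\pi_i(1-\pi_i)$ and $v=v(\I)=r\sigma_N^2$. We may assume $v>0$, since otherwise $\Delta_N=0$. Apply Lemma \ref{lem:walk} to an $r$-local procedure, or to the sequential procedure in the CNA case.

\medskip\noindent\emph{Step 1: two tail bounds.} We show that, for all $u>0$ and $B\subset\I$,
\begin{equation}\label{eq:two}
\PP\{Q>2v+2b^2u\}\le e^{-u},\qquad\PP\big\{|Z(B)|>2\sqrt{v(B)u}+2bu\big\}\le3e^{-u}.
\end{equation}
Suppose that every move satisfies
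\begin{equation}\label{eq:sparse}
\Big(\sum_{i\in B}w_i|z_i|\Big)^2\le r\sum_{i\in B}w_i^2z_i^2.
\end{equation}
Let $Q_B$ and $H$ be the sums over all moves of the left and right sides. A move changes $x_i(1-x_i)$ by $\xi z_i(1-2x_i)-z_i^2$, and the final value of $x_i(1-x_i)$ is $0$. Hence
\[
H=v(B)+\sum_s\xi_s\gamma_s,\qquad\gamma_s=r\sum_{i\in B}w_i^2z_i(s)(1-2x_i(s-1)).
\]
As $rw_i\le b$, we have $\sum_s\gamma_s^2\le b^2Q_B\le b^2H$. By \eqref{eq:exp} with $\lambda=b^{-2}$, with probability at least $1-e^{-u}$ we have $H\le v(B)+H/2+b^2u$, and then $Q_B\le2v(B)+2b^2u$.

In the local case, \eqref{eq:sparse} holds for every $B$. Taking $B=\I$ gives the first bound in \eqref{eq:two}. The second follows from \eqref{eq:azuma} applied to $\pm Z(B)=\pm\sum_s\xi_s\sum_{i\in B}w_iz_i(s)$. In the CNA case, \eqref{eq:dir} gives \eqref{eq:sparse} for $B=\I$ and $r=4$, hence the first bound. The second is then a consequence of Bernstein's inequality, which holds for negatively associated variables as for independent ones (\cite{CBP16}, Theorem 3).

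\medskip\noindent\emph{Step 2: chaining.} Apply Lemma \ref{lem:net} with $\nu=(U+v(\cdot)/v)/2$, so that $v(B)\le2v\nu(B)$. As in \cite{Dir15}, we start the chain at a level set by the confidence. Let
\[
k=\lceil4V+\log(5/\delta)\rceil,\qquad j_l=2^l\lceil k/V\rceil\quad(l\ge0).
\]
Let $l^*$ be the least $l$ such that $2^{-j_l/2}\le bV$, and put $j^*=j_{l^*}$. Then $Vj^*\le C(k+V\Log(1/(bV)))$.

At level $0$, consider the sets $\phi_{j_0}(A)$. At level $l\in\{1,\ldots,l^*\}$, consider the sets $\phi_{j_l}(A)\setminus\phi_{j_{l-1}}(A)$ and $\phi_{j_{l-1}}(A)\setminus\phi_{j_l}(A)$, which satisfy $v(B)\le4v2^{-j_l/2}$. Level $l$ has at most $e^{CVj_l}$ sets. Apply the second bound in \eqref{eq:two} to each of them, with $u$ a large enough universal multiple of $Vj_l$. The failure probability at level $l$ is at most $e^{-2^lk}$. So, with probability at least $1-2e^{-k}$,
\[
\max_{A\in\mathcal{A}}|Z(\phi_{j^*}(A))|\le C\sqrt{vVj_0}+C\sum_{l\ge1}\sqrt{vVj_l2^{-j_l/2}}+Cb\sum_{l\le l^*}Vj_l\le C(\sqrt{vk}+bVj^*).
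\]

\medskip\noindent\emph{Step 3: the remainder.} Combine the first bound in \eqref{eq:two} with Lemma \ref{lem:key}, for $y=2v+2b^2k$. With probability at least $1-3e^{-k}$,
\[
\max_{B\in\mathcal{B}_{j^*}}\mu(B)+2^{1-j^*}\le7\sqrt{ky}+C2^{-j^*/2}\le C(\sqrt{vk}+bk).
\]
Since $5e^{-k}\le\delta$, assertion (i) follows from \eqref{eq:split}.

Put $u=\log(1/\delta)$. If $b(V+u)\le1$, the bound in (i) is at most $C\sqrt{b(V+u)}$, because $v\le b$ and $y\Log(1/y)\le\sqrt y$ on $(0,1]$. Hence in all cases
\begin{equation}\label{eq:trunc}
\PP\big\{\min(\Delta_N,1)^2>Cb(V+u)\big\}\le e^{-u}.
\end{equation}
Assertion (ii) follows from \eqref{eq:iid}, \eqref{eq:dec} and $1/N\le b$. \qed

\subsection*{Proof of Theorem \ref{thm:general}}

Apply Lemma \ref{lem:net} with $\nu=U$ and $j=\lceil\log_2(2+1/(Vq))\rceil$. Then $2^{-j/2}\le\sqrt{Vq}$, and the number $m$ of values of $\phi_j$ satisfies $\log(2m)\le CV\Log(1/(Vq))$. Write $Z^*=\max_A|Z(\phi_j(A))|$. Along a fair walk, each $Z(A)$ has the form $\sum_s\xi_s\gamma_s$ with $\sum_s\gamma_s^2\le Q$.

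(i) Choose a procedure with $\E\sum_t\ell_t^2\le2q$, so that $\E Q\le4q$ by Lemma \ref{lem:walk}. By \eqref{eq:exp}, $\E\exp(\lambda Z^*-\lambda^2Q/2)\le2m$ for $\lambda>0$. Jensen's inequality and optimization over $\lambda$ give $\E Z^*\le\sqrt{8q\log(2m)}$. Lemma \ref{lem:key} with $k=4V$ gives $\E\max_{B\in\mathcal{B}_j}\mu(B)\le C\sqrt{Vq}$. The bound on $\E\Delta_N$ follows from \eqref{eq:split}, and the bound on the excess risk from \eqref{eq:iid} and \eqref{eq:dec}.

(ii) Let $k=\lceil4V+\log(4/\delta)\rceil$ and $y=4q+4b^2k$. We use Lemma \ref{lem:walk}, then \eqref{eq:azuma} with a union bound, then Lemma \ref{lem:key}. Outside an event of probability at most $4e^{-k}\le\delta$, the condition $W\le q$ implies
\[
Q\le y,\qquad Z^*\le\sqrt{2y(k+\log(2m))},\qquad\max_{B\in\mathcal{B}_j}\mu(B)\le7\sqrt{ky}+C\sqrt{Vq}.
\]
Since $k+\log(2m)\le CK$, the result follows from \eqref{eq:split}. \qed

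\subsection*{Proof of Corollary \ref{cor}}

Stars denote the quantities attached to $R_N^*$. We have $\Delta_N^*\le\Delta_N+N^{-1}\sum_i|\epsilon_i/\pi_i-\epsilon_i^*/\pi_i^*|$, and
\[
\E\Big|\frac{\epsilon_i}{\pi_i}-\frac{\epsilon_i^*}{\pi_i^*}\Big|\le\frac{\E|\epsilon_i-\epsilon_i^*|+|\pi_i-\pi_i^*|}{\pi_i}\le\frac{2\,\E|\epsilon_i-\epsilon_i^*|}{\pi_i}.
\]
The first claim follows from \eqref{eq:iid}, \eqref{eq:dec} and \eqref{eq:trunc}.

If $\bpi^*=\bpi$, then $f=\min(\Delta_N,1)^2/(2Cb)$, with $C$ as in \eqref{eq:trunc}, is the same function of the sample under both plans. By \eqref{eq:trunc}, $\E_{R_N}e^f\le2e^{V/2}$. The Donsker-Varadhan inequality gives $\E_{R_N^*}f\le\mathrm{KL}(R_N^*\|R_N)+V/2+\log2$. We conclude by Jensen's inequality, \eqref{eq:iid} and \eqref{eq:dec}. \qed

\end{document}
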